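# Sampling Networks as Clocks: Spiking Boltzmann Machines Approximate Every Time-Reversible Sequence of Percepts

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural sampling network is designed to have a prescribed stationary distribution, but it is also used to explain the timing of perceptual switches. We ask which timings it can produce. For the continuous-time network with an absolute refractory period, we give a complete answer up to approximation. A stationary sequence of finitely many percepts can be approximated on every finite observation window, after a change of the time unit, if and only if its law is invariant under time reversal. Boltzmann networks with a population readout suffice. In particular, dominance durations can follow any law with finite mean, and a network with symmetric weights can act as an arbitrarily precise slow clock while sampling its target exactly. Finite continuous-time Markov chains with detailed balance cannot do this: their count of perceptual switches has Fano factor at least 2/3, and this constant is sharp. Our networks are large and use extreme parameters, and we give no bounds on either.

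## Author Summary

An ambiguous image is seen alternately in two ways, and the switches are more regular than purely random events. This regularity has been cited both as support for sampling models of perception and as a sign that the brain operates far from equilibrium. We show that an idealized spiking sampler with symmetric synapses can be as regular as one likes over a recording of any given length. The fixed duration of the refractory state lets neurons store phases, and a large network can turn these phases into a slow clock. The only constraint that survives is that recordings have the same statistics forwards and backwards.

## Introduction

Buesing, Bill, Nessler and Maass [1] constructed networks of spiking neurons that sample exactly from a given distribution. In a simulation of binocular rivalry, they found approximately gamma-distributed dominance durations, as had been found for more abstract sampling models [2]. This raises a question about the model class. Which dominance durations, and more generally which sequences of percepts, can a neural sampler produce?

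There are reasons to expect a restrictive answer. Detailed balance forbids peaked dwell-time distributions in Markov chains [3], and sufficiently regular events certify that a Markov chain dissipates energy [4,5]. Binocular rivalry has been modelled by dynamics out of equilibrium [6], and oscillating samplers have been built from asymmetric excitatory–inhibitory circuits [7]. The network of [1] violates detailed balance, but only through a refractory clock that runs for some 20 ms, whereas percepts last for seconds.

The closest earlier work is that of Stewart and Sahani [8]. They generalize the network of [1], identify a form of momentum in it, and exhibit models with oscillations. They also prove that, for the network considered here, the stationary sequence of samples is time-reversible. We prove the converse at the level of percepts: time reversibility is the only restriction. We are not aware of an earlier characterization of this kind.

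We first recall the model and state the characterization. We then describe the clock on which it rests, and compare with samplers that satisfy detailed balance. All proofs are in Methods.

## Results

### Neural sampling and perceptual readouts

Let $p$ be a positive distribution on $\{0,1\}^K$, and take the refractory period as the unit of time. An inactive neuron ($z_k=0$) fires at rate $e^{u_k}$, where

$$u_k=\log\frac{p(z_k=1\mid z_{\setminus k})}{p(z_k=0\mid z_{\setminus k})}. \tag{1}$$

It is then active ($z_k=1$) for exactly one time unit. In the stationary state, $z\sim p$, and the ages of the active neurons are independent and uniform on $(0,1)$ [1]. We always consider this state. In a *Boltzmann network*, $u_k=b_k+\sum_iW_{ki}z_i$, where $W$ is symmetric with zero diagonal.

A *readout* is a map $F:\{0,1\}^K\to\mathcal A\cup\{*\}$. Here $\mathcal A$ is a finite set of percepts and $*$ means undecided. As in [1], the current *percept* $Y(t)$ is the most recent value of $F(z)$ other than $*$. A *population readout* is given by disjoint sets of neurons $C_a$, $a\in\mathcal A$. It returns $a$ if $C_a$ is the only one of these sets containing an active neuron, and $*$ if there is no such $a$.

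A *percept process* is a stationary, right-continuous, $\mathcal A$-valued process $X$ with finitely many switches in each bounded interval. It is *time-reversible* if $X(t)$ and $X(-t)$ have the same finite-dimensional distributions. No Markov property is assumed.

If two paths on $[0,T]$ show the same sequence of percepts, let $d_T$ be the largest difference between corresponding switching times, capped at 1. Otherwise let $d_T=1$.

**Definition 1.** A class of samplers *realizes* $X$ if, for all $T,\varepsilon>0$, there are a sampler in the class, a readout, a time scale $L$ and a coupling with $X$ such that

$$P\big(F(z)=*\big)\le\varepsilon,\qquad P\big(d_T(Y(L\,\cdot),X)>\varepsilon\big)\le\varepsilon .$$

Thus the sampler is almost always decided, and it reproduces each switch of a typical recording, with no extra switches.

### The percept sequences of neural sampling networks

**Theorem 1.** *For a percept process $X$, the following are equivalent.*

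*(a) $X$ is time-reversible.*

*(b) $X$ is realized by neural sampling networks with arbitrary positive targets and arbitrary readouts.*

*(c) $X$ is realized by Boltzmann networks with population readouts.*

*In (c), the time scale $L$ can be taken arbitrarily large.*

Every stationary alternating renewal process is time-reversible. Hence the dominance durations of two percepts can be given any two laws on $(0,\infty)$ with finite means. These include gamma laws of every shape, lognormal laws and constants. Serial dependence between durations can be prescribed too, provided that it is reversible.

### A sampling network that keeps time

Theorem 1 rests on a network in which a bump of activity travels around a ring at constant speed.

**Theorem 2.** *Let $T,\varepsilon>0$. There are a Boltzmann network, a set $C$ of its neurons with preferred angles $\varphi_k\in\mathbb R/\mathbb Z$, and an arbitrarily large $L$ with the following property. The network can be coupled to a uniform angle $\alpha$ and an independent random sign $\sigma$ so that, with probability at least $1-\varepsilon$:*

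- *for every $t\in[0,T]$, each neuron $k\in C$ that is active at time $Lt$ satisfies $|\varphi_k-\alpha-\sigma t|\le\varepsilon$;*
- *the set of $t\in[0,T]$ at which all of $C$ is inactive at time $Lt$ has measure at most $\varepsilon$.*

The construction has three layers.

**Spikes provide timers.** We store each variable of a Markov random field twice, in two winner-take-all groups with slightly different mean firing periods. The variable is forgotten, and redrawn, only when both groups are silent together. This happens once per beat. The result is a Gibbs sampler in which each variable is updated periodically, with a period of our choice (Lemma 6). The phases, however, are independent and uniform, so we cannot choose the order of updates that share a period.

**Timers provide oscillators.** For Gaussian targets, Gibbs updates act on the mean as orthogonal projections [9]. We build a system of projections that is indifferent to their order. It contains a square array, and each timer acts on one row and one column. Whatever the order, the array arranges itself into a discretized wave equation, and one fixed coordinate oscillates almost without damping (Lemma 3).

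**Oscillators provide rotation.** Two further timers couple a planar vector to a bank of oscillators. The vector rotates at a rate that depends on the relative phase of these two timers. We tune the bank so that this dependence approximates a square wave. Only the direction of rotation then remains random (Lemma 4).

### Comparison with detailed balance

For two percepts $\pm1$, let $N_t$ be the number of switches in $(0,t]$. Its Fano factor is $\lim_{t\to\infty}\operatorname{Var}N_t/\mathbb E N_t$.

**Theorem 3.** *Consider stationary, irreducible, continuous-time Markov chains on finite sets that satisfy detailed balance, with readouts that attain both percepts.*

*(a) The Fano factor of $N_t$ is at least $2/3$, however much time is spent undecided. The constant is sharp.*

*(b) These chains do not realize the alternating process with independent, identically gamma-distributed durations of any shape $k>1$.*

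A gamma renewal process has Fano factor $1/k$. By (a), shapes above $3/2$ are therefore out of reach even with long undecided periods. Part (b) is an elementary form of the known restriction [3].

The equilibrium bounds in [5] are 1 for counts of undirected transitions and $1/2$ for counts of directed transitions. They do not cover $N_t$, because whether a transition is a perceptual switch depends on the past.

If the active periods in a neural sampling network are made exponential, the network keeps its target $p$ but becomes a chain covered by Theorem 3. The fixed duration of the active period is thus essential to Theorems 1 and 2.

## Discussion

The shape of a dominance histogram cannot by itself refute the class of exact neural samplers. Nor can it establish that adaptation or asymmetric synapses are present. The arrow of time can refute the class. For example, the joint law of a duration of percept $A$ and the *following* duration of $B$ must equal that with the *preceding* duration of $B$. Such a test has to sample the stationary ensemble, because a hidden direction such as $\sigma$ can persist throughout a recording.

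Several ingredients have precedents. Slow timing from beats between neurons was proposed by Miall [10], and winner-take-all coding of multivalued variables is standard in neural sampling [11]. Products of projections in a designed order can move a vector with almost no loss [12]. Permutation-invariant problems serve to neutralize the update order in coordinate descent [13]. Lemma 4 is analogous to the production of non-reciprocity by staggered switching in circuits [14].

Our results concern the exact continuous-time sampler. They do not cover the discrete-time network with relative refractoriness that was simulated in [1]. They also concern recordings of prescribed finite length, and we make no claim about infinite-time averages of a fixed network. Finally, the construction is an existence proof. How regular a sampler can be at biologically plausible sizes and weights remains open.

## Methods

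### Mathematical details

**Notation.** A *timer* with period $T_k$ rings at the times $T_k(\theta_k+\mathbb Z)$. The phases $\theta_k$ of different timers are independent and uniform on $[0,1)$.

A *projection system* consists of finitely many subspaces $Q_k$ of a finite-dimensional Euclidean space, each with a timer. We also write $Q_k$ for the orthogonal projection onto $Q_k$. Let $U(t,t')$ be the time-ordered product of the maps $1-Q_k$ over all rings in $(t',t]$.

The *Gaussian process* $\xi$ of the system starts from a standard Gaussian vector, independent of the phases. When timer $k$ rings, $Q_k\xi$ is replaced by an independent standard Gaussian vector in $Q_k$. Given the phases, each $\xi(t)$ is standard Gaussian, and $\operatorname{Cov}(\xi(t),\xi(t'))=U(t,t')$ for $t\ge t'$.

We put $J(w_1,w_2)=(-w_2,w_1)$ and $R(\vartheta)=\exp(\vartheta J)$. We use the Skorokhod and Strassen theorems [15] to turn convergence in law on separable metric spaces into couplings that are close with high probability.

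### Details to time reversal

The first lemma is a case of [8, Proposition 2]. We include a direct proof.

**Lemma 1.** *The stationary process $z(t)$ is time-reversible.*

*Proof.* The spikes in $(-1,T]$ determine $z$ on $[0,T]$. On configurations that respect the refractory period, their joint density is

$$p(z(0))\prod_{\rm on}e^{u}\,\exp\Big(-\int_0^T\sum_k(1-z_k)e^{u_k}\,dt\Big).$$

The product runs over activations in $(0,T]$, and $u$ is the potential of the neuron concerned. The reflection $t\mapsto T-1-t$ of the spike times reverses the path of $z$. It preserves the integral and replaces the prefactor by $p(z(T))\prod_{\rm off}e^u$. By (1) and telescoping, $\prod_{\rm on}e^u/\prod_{\rm off}e^u=p(z(T))/p(z(0))$. The density is therefore unchanged. ∎

### Details to the oscillator

**Lemma 2.** *Let $B_1,\dots,B_n:H\to\tilde H$ be linear maps between Euclidean spaces. In $H\oplus\tilde H$, define $Q_j$ by $Q_j^\perp=\{(x,\sqrt\Delta B_jx):x\in H\}$, and give every timer the period $\Delta$. Let $j^-$ be the timer that rings just before $j$, and put*

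$$G=\sum_jB_j^\top(B_j-B_{j^-}).$$

*As $\Delta\to0$, uniformly over distinct phases and bounded $t-t'\ge0$,*

$$U(t,t')(x,0)=(e^{-(t-t')G}x,0)+O(\sqrt\Delta\,\|x\|).$$

*Proof.* Ring $j$ maps $(x,\sqrt\Delta B_{j^-}x)$ to $(x',\sqrt\Delta B_jx')$, where

$$x'=(1+\Delta B_j^\top B_j)^{-1}(1+\Delta B_j^\top B_{j^-})x .$$

Thus $n$ consecutive rings act on $x$ as $1-\Delta G+O(\Delta^2)$. The first ring, an incomplete last sweep and the $\tilde H$-component contribute $O(\sqrt\Delta\|x\|)$. ∎

**Lemma 3.** *Let $\omega,T,\varepsilon>0$. There are a projection system and a fixed unit vector $v$ with the following property. For almost all phases, there is an isometry $\mathcal J$ from $\mathbb R^2$ into the system, with $\mathcal J(1,0)=v$, such that*

$$\|U(t,t')\mathcal J-\mathcal JR(\omega(t-t'))\|\le\varepsilon\qquad(0\le t-t'\le T).$$

*Proof.* Let $n$ be large and $\delta=n^{-1/4}$. Let $H$ consist of triples $x=(q,P,V)$ of a scalar and two $n\times n$ matrices, with

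$$\|x\|^2=q^2+n^{-2}\sum P_{jl}^2+\delta^2n^{-2}\sum V_{jl}^2 .$$

Put $P^\pm=\delta P/2\pm V/\delta$. Let $B_jx\in\mathbb R^n\oplus\mathbb R^n\oplus\mathbb R^2$ have three components:

- row $j$ of $P^+/\sqrt n$;
- column $j$ of $P^-/\sqrt n$;
- $\delta^{-1}\big(n^{-1}\operatorname{tr}V-q,\ n^{-2}\sum_{i,l}V_{il}\big)$ if $j=1$, and zero otherwise.

The third component contributes the same symmetric term to $G$ for every order of the timers. This term is invariant under relabelling. We may therefore relabel timers, rows and columns together so that $j^-=j-1$ modulo $n$.

Now $G$ commutes with the simultaneous cyclic shift of rows and columns. It therefore preserves the subspace on which $P_{jl}=f(j-l)$ and $V_{jl}=g(j-l)$, for functions $f,g$ on $\mathbb Z_n$. We work in this subspace and write $x=(q,f,g)$. Define

$$\nabla f(i)=f(i)-f(i-1),\qquad \bar g=\frac1n\sum_i g(i),\qquad A(f,g)=\frac12\sum_if(i)\big(g(i+1)-g(i-1)\big).$$

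The form $A$ is antisymmetric. The rows contribute a backward difference to $G$ and the columns a forward difference. Expanding these gives

$$\langle x',Gx\rangle=\mathcal E(x',x)+A(f',g)+A(g',f), \tag{2}$$

where $\mathcal E$ is the symmetric form with

$$\mathcal E(x,x)=\frac{\delta^2}{4}\sum(\nabla f)^2+\delta^{-2}\Big[\sum(\nabla g)^2+(g(0)-q)^2+\bar g^2\Big]. \tag{3}$$

For $0\le i<n$, set

$$\beta(i)=6(i/n)^2-6i/n+1,\qquad \psi(i)=\sqrt3\,(2i/n-1).$$

The vectors $\phi_1=(1,0,\beta)$ and $\phi_2=(0,\psi,0)$ are orthogonal and have norm $1+O(\delta^2)$. We have $\sum(\nabla\beta)^2=O(1/n)$, $\bar\beta=O(1/n)$ and $\sum(\nabla\psi)^2=O(1)$. Hence $\mathcal E(\phi_1,\phi_1)$ and $\mathcal E(\phi_2,\phi_2)$ are $O(\delta^2)$. Direct computation gives

$$A(f,\beta)=\sqrt{12}\,\langle\phi_2,x\rangle+6f(0)/n,\qquad A(g,\psi)=\sqrt{12}\,\bar g-\sqrt3\,\big(g(0)+g(-1)\big).$$

By (3), each of $|\bar g|$, $|g(0)-q|$ and $|g(0)-g(-1)|$ is at most $\delta\,\mathcal E(x,x)^{1/2}$. Also $|f(0)|/n\le\delta^2\|x\|$ and $\langle\phi_1,x\rangle=q+O(\delta\|x\|)$. Using (2) and the Cauchy–Schwarz inequality for $\mathcal E$, we obtain

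$$\langle\phi_1,Gx\rangle=-\sqrt{12}\,\langle\phi_2,x\rangle+\rho_1,\qquad\langle\phi_2,Gx\rangle=\sqrt{12}\,\langle\phi_1,x\rangle+\rho_2, \tag{4}$$

with $\rho_1,\rho_2=O\big(\delta\|x\|+\delta\,\mathcal E(x,x)^{1/2}\big)$.

Let $x(t)=e^{-tG}x(0)$ with $\|x(0)\|=1$. By (2), $\frac{d}{dt}\|x\|^2=-2\mathcal E(x,x)$. Thus $\|x(t)\|\le1$ and $\int_0^\infty\mathcal E(x,x)\,dt\le1/2$. By (4), the pair $(\langle\phi_1,x\rangle,\langle\phi_2,x\rangle)$ rotates with angular speed $\sqrt{12}$, up to an error $O(\delta)$ on bounded time intervals.

Take $v=(1,0,0)=\phi_1+O(\delta)$, which does not depend on the order of the timers. Put $\mathcal J(1,0)=v$ and $\mathcal J(0,1)=-\phi_2/\|\phi_2\|$. If $x(0)$ lies in the range of $\mathcal J$, then the projection of $x(t)$ onto this range is within $O(\delta)$ of the rotated unit vector. Since $\|x(t)\|\le1$, the remaining component is $O(\sqrt\delta)$.

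Choose $n$ large, apply Lemma 2 with $\Delta$ small, and rescale time to obtain the frequency $\omega$. ∎

### Details to the rotation

**Lemma 4.** *Let $T,\varepsilon>0$. There is a projection system on a space $\mathcal H'\oplus\mathbb R^2$ whose subspaces span the whole space and satisfy $Q_k\subset\mathcal H'$ for $k\ne1$, with the following property. For a sign $\sigma$ that depends only on the phases, the $\mathbb R^2$-component $w$ of the Gaussian process satisfies*

$$P\Big(\sup_{0\le t\le T}|w(t)-R(2\pi\sigma t)w(0)|>\varepsilon\Big)\le\varepsilon .$$

*Proof.* **A bank of ideal oscillators.** On $\mathbb R^{2M}$, let $\Omega$ be the direct sum of the matrices $2\pi mJ$ for $m=1,3,\dots,2M-1$. Then $e^\Omega=1$. Let $v$ be the sum of the first basis vectors of the $M$ planes. The odd function

$$\kappa(d)=\langle v,\Omega^{-1}e^{d\Omega}v\rangle=\sum_m\frac{\sin2\pi md}{2\pi m}$$

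converges to $\frac18\operatorname{sgn}\sin2\pi d$ as $M\to\infty$. Given a small $\varepsilon_1$, fix $M$ so large that $\big||8\kappa|^{-1}-1\big|\le\varepsilon_1$ on a set $D\subset(0,1)$ of measure at least $1-\varepsilon_1$. All estimates below are uniform in $d\in D$ as a new parameter $\eta$ tends to 0.

Consider vectors $(x,r,w)\in\mathbb R^{2M}\oplus\mathbb R\oplus\mathbb R^2$. For now, let $x$ obey $\dot x=\Omega x$ between rings. With $e_1,e_2$ the standard basis of $\mathbb R^2$, put

$$Q_1=\operatorname{span}\{(v,0,\eta e_1),(0,1,\eta e_2)\},\qquad Q_2=\operatorname{span}\{(v,-1,0)\}.$$

Both timers have period $1+\eta$. The delay $d$ from timer 1 to timer 2 is uniform on $(0,1+\eta)$. We assume $d\in D$ and write $\kappa=\kappa(d)$.

**One period.** For $I\in\mathbb R^2$, define

$$x(I)=(e^{\eta\Omega}-1)^{-1}\big(I_1v+I_2e^{(\eta-d)\Omega}v\big),\qquad r(I)=\langle v,e^{d\Omega}x(I)-I_2v\rangle-I_2 .$$

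Let $Z$ be the matrix with $ZI=(\langle v,x(I)\rangle,r(I))$. Since $(e^{\eta\Omega}-1)^{-1}=\eta^{-1}\Omega^{-1}+O(1)$ and the function $\kappa$ is odd, we have $\eta Z=\kappa J+O(\eta)$. Set

$$I=-\eta Z^{-1}w=\eta^2\kappa^{-1}Jw+O(\eta^3|w|),\qquad\Psi w=(x(I),r(I),w).$$

Then $\Psi w\perp Q_1$, and the first two components of $\Psi w$ are $O(\eta|w|)$.

Start from $\Psi w=(x,r,w)$ just after a ring of timer 1. By the definition of $r(I)$, the ring of timer 2 subtracts exactly $I_2(v,-1,0)$. By the definition of $x(I)$, the vector just before the next ring of timer 1 is

$$(x+I_1v,\ r+I_2,\ w)=(x,r,w-\eta I)+I_1(v,0,\eta e_1)+I_2(0,1,\eta e_2).$$

That ring removes the last two terms. The first term equals $\Psi(w-\eta I)+O(\eta^4|w|)$, and the range of $\Psi$ is orthogonal to $Q_1$. One period therefore acts as

$$\Psi w\longmapsto\Psi R(-\eta^3/\kappa)w+O(\eta^4|w|). \tag{5}$$

**Replacing the ideal oscillators.** Replace each plane of $\mathbb R^{2M}$ by a system from Lemma 3, with accuracy $\eta^4$ on intervals of length 2. The direct sum of the resulting isometries sends $v$ to a vector that does not depend on the phases. Hence $Q_1$ and $Q_2$ become fixed subspaces, and their projections commute with the embedding. Equation (5) remains valid for the embedded vectors in every period.

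Let $\iota w=(0,0,w)$, and let $t_0<t_1<\cdots$ be the positive ring times of timer 1. We have $\Psi=\iota+O(\eta)$ and $U(t_0,0)\iota=\iota+O(\eta)$. All maps in the evolution are contractions, so the errors in (5) at most add. For $j=O(\eta^{-3})$, this gives

$$U(t_j,0)\iota=\iota R(-j\eta^3/\kappa)+O(\eta).$$

**The Gaussian process.** Given the phases, $w(t_j)-R(-j\eta^3/\kappa)w(0)$ is therefore centred Gaussian with covariance $O(\eta)$. By a union bound, the largest of these $O(\eta^{-3})$ vectors has norm $O\big(\sqrt{\eta\log(1/\eta)}\big)$ in probability. Between rings of timer 1, $w$ is constant.

Choose the time unit to be $2\pi/(8\eta^3)$ periods. The angular velocity is then $-2\pi/(8\kappa)$, which is within $2\pi\varepsilon_1$ of $2\pi\sigma$ for $\sigma=-\operatorname{sgn}\kappa$. Taking first $\varepsilon_1$ and then $\eta$ small proves the estimate.

Finally, let $\mathcal H'$ be the orthogonal complement of the $w$-plane, and add the subspace $Q_0=\mathcal H'$. Choose its period so long that it rings in $[0,T]$ with arbitrarily small probability. The subspaces $Q_0$ and $Q_1$ span the whole space. ∎

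### Details to the spiking implementation

A *timed Gibbs sampler* has finitely many finite-valued variables $y_k$, with joint law

$$\pi(y)\propto\exp\Big(\sum_kh_k(y_k)+\sum_{k<l}h_{kl}(y_k,y_l)\Big).$$

It starts from $\pi$, independently of the phases. When timer $k$ rings, $y_k$ is redrawn from its conditional distribution. The *record* on $[0,T]$ is the finite list of the initial value, the update times, the updated indices and the new values.

**Lemma 5.** *For a system as in Lemma 4, there are timed Gibbs samplers with the same timers, and $\mathbb R^2$-valued functions of $y_1$ alone, whose records on $[0,T]$ converge in law to that of $w$, jointly with the phases.*

*Proof.* Condition on the phases. First let $y_k$ range over $Q_k$, put $\xi=\sum_ky_k$, and use the density proportional to

$$\exp\Big(-\frac12\|\xi\|^2-\frac\gamma2\sum_k\|y_k\|^2\Big).$$

This density has only pairwise interactions. The precision matrix of $\xi$ is $1+\gamma(\sum_kQ_k)^{-1}$, which tends to the identity as $\gamma\to0$. An update of $y_k$ replaces $\xi$ by

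$$(1-Q_k)\xi+\frac\gamma{1+\gamma}Q_k(\xi-y_k)+(1+\gamma)^{-1/2}Q_kn,$$

where $n$ is an independent standard Gaussian vector. In stationarity, $y_k$ has covariance at most $1/\gamma$, so the middle term is $O(\sqrt\gamma)$ in mean square. There are boundedly many updates in $[0,T]$. The successive values of $\xi$ therefore converge jointly to those of the Gaussian process. The $\mathbb R^2$-component of $\xi$ is that of $y_1$, because $Q_k\subset\mathcal H'$ for $k\neq1$.

For fixed $\gamma$, restrict each $y_k$ to a finite grid, and let the grids become fine and large. By Riemann approximation, the stationary laws converge weakly. So do the conditional laws, locally uniformly in the conditioning variables. The joint law of the finitely many successive states thus converges as well. ∎

**Lemma 6.** *For every timed Gibbs sampler and every $T$, there is a sequence of Boltzmann networks, with time scales $L\to\infty$, in which each neuron represents one value of one variable and the following hold on $[0,LT]$.*

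- *With probability tending to one, simultaneously active neurons of the same variable always represent the same value.*
- *The total time during which some variable has no active neuron tends to zero in probability.*
- *The record of the represented values, with time divided by $L$, converges in law to that of the sampler.*

*Proof.* For each variable $k$ and each value $a$, use a *value neuron* $(k,a)$ and a *memory neuron* $(k,a)'$. Choose the parameters as follows.

- The bias of $(k,a)$ is $\Gamma+h_k(a)$, and the bias of $(k,a)'$ is $\log(LT_k)$.
- For $k<l$, the weight between $(k,a)$ and $(l,b)$ is $h_{kl}(a,b)$.
- The weight between two neurons that represent different values of the same variable is $-\Lambda$.
- All other weights vanish.

We let $\Lambda\to\infty$, then $\Gamma\to\infty$, then $L\to\infty$.

**The limit $\Lambda\to\infty$.** The stationary probability of conflicting values tends to zero, and so does the rate of spikes that would create a conflict. The other rates in conflict-free states do not depend on $\Lambda$. On $[0,LT]$, the process converges in total variation to one in which conflicts are forbidden.

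**The limit $\Gamma\to\infty$.** In the limiting initial state, each variable has one active value neuron, and the represented values have law $\pi$. Independently of these values and of each other, the memory groups are occupied with probabilities $LT_k/(1+LT_k)$. All ages are independent and uniform.

When an active value neuron expires, its group fires again after a time of order $e^{-\Gamma}$. There are boundedly many such gaps in $[0,LT]$. With probability tending to one, nothing else happens during any of them.

If the memory group is occupied during a gap, the old value is restored. If it is empty, the value neurons compete with rates proportional to $\pi(a\mid y_{\setminus k})$, so the variable receives a Gibbs update. Outside the gaps, exactly one neuron of an empty memory group is allowed to fire, and its rate is $LT_k$ whatever the values are.

The limit can thus be described as follows. Value group $k$ fires at the times $\vartheta_k+\mathbb Z$, with $\vartheta_k$ uniform. Memory group $k$ alternates between occupied periods of length 1 and exponential empty periods of mean $1/(LT_k)$. These processes are independent of each other and of the initial values. Variable $k$ is updated exactly at those times in $\vartheta_k+\mathbb Z$ at which its memory group is empty.

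**The limit $L\to\infty$.** Let $m_k(t)$ be the total empty time of memory group $k$ in $[0,t]$. Let $c_k$ be the first nonnegative time at which the group is empty. Since occupied periods have length exactly 1, every empty time $t$ satisfies

$$t\equiv c_k+m_k(t)\pmod 1 .$$

Updates therefore occur exactly when $m_k$ crosses a point of $\theta_k+\mathbb Z$, where $\theta_k=\vartheta_k-c_k\bmod1$. These $\theta_k$ are uniform, and independent of each other and of the memory processes.

By the law of large numbers, $m_k(Lt)\to t/T_k$ in probability, uniformly on $[0,T]$. The rescaled update times thus converge to $T_k(\theta_k+\mathbb Z)$. Almost surely, no two limiting times coincide and none equals $T$, so the records converge. A diagonal choice of $\Lambda$, $\Gamma$ and $L$ finishes the proof. ∎

### Details to the main theorems

*Proof of Theorem 2.* Apply Lemmata 4, 5 and 6 in this order, and couple the records closely at each step. Let $C$ consist of the neurons of variable 1. Each represents a value of $w\in\mathbb R^2$, and we take the argument of that value, divided by $2\pi$, as its preferred angle. The angle is chosen arbitrarily if the value is zero.

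Put $\alpha=\arg w(0)/2\pi$ for the Gaussian process of Lemma 4. This angle is uniform and independent of the phases, hence of $\sigma$. With probability as close to one as we wish, $|w(0)|$ exceeds a fixed positive constant. Small errors in $w$ and in the update times then give small errors in the angle. This proves the first assertion. The second follows from Lemma 6. ∎

*Proof of Theorem 1.* Clearly (c) implies (b).

Assume (b). By stationarity, $X$ almost surely has no switch at any given time. Definition 1 then shows that the finite-dimensional distributions of $X$ are limits of those of $F(z(L\,\cdot))$. These are reversible by Lemma 1, so (a) holds.

Assume (a), and fix $T$ and $\varepsilon$. We first replace $X$ by a periodic sequence. Concatenate $m$ independent recordings of $X$ of length $\ell$, and repeat the result periodically to obtain a path $\mathcal W$. A uniformly placed window of length $T$ lies within a single recording except with probability at most $T/\ell$.

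Given that it does, the law of the window converges weakly in $d_T$ to that of $X$ as $m\to\infty$, for almost every choice of recordings. This is the law of large numbers. By reversibility, the same is true of windows read backwards. For large $\ell$ and $m$, we can therefore fix one path $\mathcal W$ whose forward and backward window laws are both as close as we wish to the law of $X$.

Rescale time so that $\mathcal W$ has period 1, adjusting $T$ and the required accuracy accordingly. For $\alpha$ uniform and $\sigma$ an independent sign, the law of $\mathcal W(\alpha+\sigma t)$ is a mixture of the two window laws. It can thus be coupled closely to $X$, and it suffices to approximate this process.

Choose $\rho$ so small that the switching points of $\mathcal W$ are more than $5\rho$ apart. For small $\rho$, the points $\alpha$ and $\alpha+\sigma T$ are, with high probability, more than $5\rho$ from all switching points. Apply Theorem 2 with accuracy $\rho/2$. Let $C_a$ consist of the neurons of $C$ whose preferred angle satisfies $\mathcal W(\varphi_k)=a$ and has distance at least $\rho$ from every switching point.

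On the event of Theorem 2, the readout at time $Lt$ is always either $*$ or $\mathcal W(\alpha+\sigma t)$. It equals the latter whenever $\alpha+\sigma t$ has distance at least $2\rho$ from the switching points and some neuron of $C$ is active. The total silent time of $C$ is at most $\rho/2$. Hence each switch is registered with a delay of at most $3\rho$.

The expected fraction of undecided time tends to zero with $\rho$. By stationarity, this fraction equals $P(F(z)=*)$. In particular, the readout at time 0 is decided and correct with high probability. On this event, no additional switches occur. This proves (c), and $L$ can be arbitrarily large by Theorem 2. ∎

### Details to samplers with detailed balance

*Proof of Theorem 3(a).* Let the chain $x_t$ have generator $\mathcal L$, stationary law $\pi$ and symmetric fluxes $c(x,y)=\pi(x)\mathcal L(x,y)$ for $x\neq y$. Sums below run over ordered pairs, and $\nabla f=f(y)-f(x)$.

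Let $m=F$ on the decided states, and extend $m$ to the undecided states by $\mathcal Lm=0$. This is an affine function of the committor of transition path theory [16]. Thus $m(x)$ is the expected value of the next decided readout, starting from $x$. By detailed balance, it is also the expected value of the last one:

$$\mathbb E[Y(t)\mid x_t=x]=m(x).$$

Consider $\Theta_t=N_t-\frac12Y(t)m(x_t)$. At a jump $x\to y$, it changes by $-\frac12Y(t-)\nabla m$, whether or not the percept switches. Since $\mathcal Lm=0$ on undecided states and $Y=m$ on decided states, its drift is $g=-\frac12m\mathcal Lm$. The switching rate is therefore

$$\nu=\pi(g)=\frac14\sum c\,(\nabla m)^2 .$$

Solve $\mathcal L\chi=\nu-g$. Then $\Theta_t+\chi(x_t)-\nu t$ is a martingale that differs from $N_t-\nu t$ by a bounded quantity. Computing its quadratic variation gives

$$\lim_{t\to\infty}\frac{\operatorname{Var}N_t}{t}=\sum c\Big[\frac14(\nabla m)^2-m(x)\nabla m\nabla\chi+(\nabla\chi)^2\Big].$$

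By symmetry of $c$, we may replace $m(x)$ by $\bar m=(m(x)+m(y))/2$. Completing the square, the limit equals

$$\nu-\frac14\sum c\,\bar m^2(\nabla m)^2+\sum c\,\Big(\nabla\chi-\frac12\bar m\nabla m\Big)^2. \tag{6}$$

The inequality $(a+b)^2/4\le(a^2+ab+b^2)/3$ gives $\bar m^2(\nabla m)^2\le\frac13\nabla m\,\nabla(m^3)$. Moreover, $m^3=m$ wherever $\mathcal Lm\ne0$. Hence

$$\sum c\,\nabla m\,\nabla(m^3)=-2\pi(m^3\mathcal Lm)=-2\pi(m\mathcal Lm)=4\nu .$$

So (6) is at least $\nu-\nu/3$, as claimed.

For sharpness, take the nearest-neighbour walk on $\{0,\dots,n\}$ with unit rates, and let only the two ends be decided. Then $m(x)=1-2x/n$ and $\chi=\frac n{4(n+1)}m^2$. The last sum in (6) is $O(\nu/n^2)$. The middle term is $\nu$ times a Riemann sum for $\int_0^1(1-2x)^2dx=1/3$. The Fano factor thus tends to $2/3$. ∎

*Proof of Theorem 3(b).* Replace the value $*$ by 0. By the spectral theorem, the correlation $S(t)=\mathbb E[F(x_0)F(x_t)]$ is a nonnegative combination of the functions $e^{-\lambda t}$, $\lambda\ge0$, with total weight at most 1. Hence $S(t/2)^2\le S(t)$. This inequality passes to every realized process.

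For the stationary gamma process with shape $k$ and switching rate $\nu$, we have $\mathbb E[N_t(N_t-1)]=O(t^{1+k})$ as $t\to0$. Therefore

$$S(t)=\mathbb E(-1)^{N_t}=1-2\nu t+O(t^{1+k}).$$

If $k>1$, then $S(t/2)^2-S(t)=\nu^2t^2+o(t^2)$. This is positive for small $t$, a contradiction. ∎
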